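# Distributed Optimization over Time-Varying Networks: How Little Information Is as Good as Perfect Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much communication is needed for the $\mathcal O(T^{-1})$ rate of strongly convex distributed optimization over time-varying directed graphs. Gradients may be noisy, messages may be single bits, and outages may grow without bound. Suppose that the losses on $\mathbb R^d$ are twice differentiable at the optimizer, and that between times $s$ and $t$ the network can add numbers of about $c\log_2(t/s)$ bits. We show that the best decay exponent of the mean-square error among deterministic algorithms is $\min\{1,2c/d\}$, whatever the condition number. With exact gradients on a periodic network, the same analysis gives the exact exponent of linear convergence. We also show that one-bit messages attain the centralized error, including its leading constant, whenever outages at time $t$ last $o(t)$ rounds. If this condition fails, even real-valued messages cannot attain it.**

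## I. Introduction

Agents that jointly minimize a sum of private losses face two limits on communication: messages must be quantized, and links come and go. Reisizadeh, Touri, and Mohajer [1] showed that feedback on the quantization error preserves an $\mathcal O(T^{-1})$ mean-square rate for strongly convex losses. Their theorem uses exact gradients, a sufficiently fine quantizer, and a network that reconnects every $B$ rounds. Every agent transmits a quantized vector in every round. We ask how far these requirements can be reduced, and we find sharp thresholds.

**Related Works.** The feedback scheme of [1] builds on [2]. With exact gradients, linear convergence is known for compressed messages [3], [4] and for finite-bit messages [5], at rates that deteriorate with the condition number. For one worker and a server, [6] identifies the best trade-off between bit rate and contraction factor within a class of quantized gradient methods. Accuracy $\delta$ requires $\Omega(d\log(1/\delta))$ bits [7], [8]. Quantized Newton methods [9] approach this order under additional smoothness, up to logarithmic factors in the condition number. Time complexities for non-convex problems on fixed bandwidth-limited graphs are obtained in [10], up to logarithmic factors.

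With noisy gradients, the benchmark is the asymptotic error of averaged stochastic approximation [11]. Gossip with real-valued messages attains the corresponding covariance [12]. The order $T^{-1}$ is reached in [13] with roughly $T^{3/4}$ real-valued transmissions. Closest to our question, [14] obtains order-optimal regret with $\mathcal O(d\log T)$ bits when a server is always available. To our knowledge, neither the sharp constant in front of $\log T$ nor a necessary and sufficient connectivity condition for the centralized error was known.

**Contributions.** We strengthen [1, Theorem 1] in three ways.

1. We bound the error in terms of the communication schedule and prove converses of the same form. On a complete graph, $(d/2+\epsilon)\log_2T$ bits per agent give the rate $\mathcal O(T^{-1})$ at all times, even with noisy gradients, and $d/2$ cannot be lowered. On any fixed strongly connected graph, twice as many bits suffice.
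2. With exact gradients the error decays exponentially. We find the best exponent of deterministic algorithms on every periodic network.
3. We characterize the networks on which the centralized error constant is attainable, and show that one-bit messages attain it on all of them.

Several ingredients are borrowed: zooming quantizers [15], the entropy-power recursion of the data-rate theorem [16], quantized Hessians [9], zero-sum gradient corrections as in [17], and one-step estimators [18, Sec. 5.7]. We combine them in a scheme that spends all but an $\epsilon$-fraction of its bits on new digits of the optimizer and recovers from arbitrary gradient errors.

**Notation and Basic Terminology.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A *constant* is independent of time but may depend on the problem. A set is *meager* if it is a countable union of nowhere dense sets. All algorithms use Borel rules. An algorithm is *deterministic* if its only source of randomness is the gradient noise.

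## II. Problem Setup and Main Results

### A. Problem Setup

There are $n\ge2$ labeled agents and a positive stochastic vector $\mathbf r$. The agents seek the minimizer $x^\star$ of $f=\sum_i r_if_i$ on $\mathbb R^d$. In round $t\ge1$, agent $i$ queries one noisy gradient of $f_i$ and broadcasts $b\ge1$ bits. The message reaches agent $j$ exactly when $(i,j)\in\mathcal E(t)$. Agent $i$ then outputs an estimate $x_i(t)$. We use the error measure of [1],
$$e(T):=\sum_{i=1}^n r_i\|x_i(T)-x^\star\|^2 .$$

Suppose that each agent holds an $\ell$-bit integer. Let $\mathrm{Cap}(s,t)$ be the largest $\ell$ for which a deterministic protocol on rounds $s+1,\dots,t$ always gives every agent the exact sum. Our algorithm uses the network only to compute such sums.

The agents know the constants $L,\mu,\sigma$ of Section II-B. After dividing the losses by $\mu$, we assume $\mu=1$. Put $\tilde f_i=r_if_i$. The algorithm has parameters $k,P\in\mathbb N$ and $\Gamma>0$. Define
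$$\eta=2^{-k},\quad \theta=32d\eta,\quad \gamma=4\theta^P,\quad S=\lceil L\ln(64L)\rceil+1,\quad N=S+P+d+3,$$
where $k$ is large enough that $\theta\le1/16$.

Time is divided into epochs. Epoch $j\ge0$ starts after round $t_j$, with $t_0=0$. Set
$$m_j=\begin{cases}1,&\sigma=0,\\ \lceil (t_j+1)/(2N)\rceil,&\sigma>0,\end{cases}\qquad \phi_j=\frac{\Gamma\sigma}{\sqrt{m_j}} .$$
The state consists of a common point $x$, a common scale $\rho$, and private vectors $p_i$ with $\sum_ip_i=0$. The vector $p_i$ is a prediction of $\nabla\tilde f_i(x)$. Initially $x=p_i=0$ and $\rho=\max\{1,\phi_0\}$. There are four operations.

**Measurement at $y$.** Agent $i$ queries $y$ for $m_j$ rounds and sets $g_i(y)$ to $r_i$ times the sample mean.

**Sum$(w;a,\delta)$**, for $w_i\in\mathbb R^m$ and $a\ge\delta$. Agent $i$ clips $w_i$ by projecting it onto the ball of radius $a$. It rounds each coordinate toward zero to a multiple of $\delta/(n\sqrt m)$, obtaining $q_i$. All agents learn $q=\sum_iq_i$. If nothing is clipped, then $\sum_i\|q_i-w_i\|\le\delta$. After shifting the coordinates and concatenating them with guard bits, this is one sum of integers of length at most
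$$m\log_2(a/\delta)+c(n,m), \tag{1}$$
where $c(n,m)$ depends only on $n$ and $m$.

**Step$(a,\delta)$** from $(y,p)$, with private matrices $H_i$ whose sum $H$ is common. The agents measure at $y$, apply Sum to $w_i=g_i(y)-p_i$, and set
$$y^+=y-H^{-1}q,\qquad p_i^+=p_i+q_i+H_i(y^+-y). \tag{2}$$
This preserves $\sum_ip_i=0$, whatever the noise.

**Test$(\rho')$** of $(y,p)$. The agents measure at $y$ and apply Sum to the scalars $\|g_i(y)-p_i\|$, with $a=\rho'$ and $\delta=\rho'/8$. The pair passes if the result is at most $\rho'/2$.

An epoch proceeds as follows.

1. *Safe candidate.* From $(x,p)$, take $S$ steps with $H_i=r_iLI$, $a=6L\rho$, and $\delta=\rho/(128L)$.
2. *Curvature.* Agent $i$ forms the matrix $M_i$ with columns $(g_i(x+\rho e_l)-g_i(x))/\rho$, where $e_1,\dots,e_d$ are the coordinate vectors. Let $H_i$ be its quantized value in Sum$(M;2L\sqrt d,\eta)$. If $H$ is singular or $\|H^{-1}\|>2$, use $H_i=r_iLI$ instead.
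3. *Fast candidate.* From $(x,p)$, take $P$ steps with these matrices. Step $s=0,\dots,P-1$ uses $a=2\theta^s\rho$ and $\delta=\eta\theta^s\rho$.
4. *Decision.* Test the fast candidate at level $\gamma\rho$ and the safe candidate at level $\rho/2$. Adopt a candidate that passes, preferring the fast one, and let $\rho'$ be its level. If neither passes, keep $(x,p)$ and set $\rho'=\rho/\gamma$. The next scale is $\max\{\rho',\phi_{j+1}\}$.

Every agent outputs the current $x$. An epoch has $N$ measurements and a fixed list of sums, so the times $t_j$ are deterministic. If $\sigma>0$, then $t_{j+1}\ge 3t_j/2$.

### B. Assumptions

*Assumption 1 (**Gradient Assumption**):* Given the past, the answer to agent $i$'s query $y$ has mean $\nabla f_i(y)$ and mean-square deviation at most $\sigma^2$.

The exact gradients of [1] correspond to $\sigma=0$. The next assumption replaces both the quantizer and the connectivity assumptions of [1].

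*Assumption 2 (**Connectivity Assumption**):* There are a constant $D$ and an unbounded nondecreasing *clock* $\Lambda$, with $\Lambda(0)=0$, such that:

(a) $\mathrm{Cap}(s,t)\ge\Lambda(t)-\Lambda(s)-D$ for all $s<t$, by protocols available to the agents.

(b) $\Lambda(t+1)-\Lambda(t)\le D$ for all $t$. If $\sigma>0$, also $\Lambda(2t)-\Lambda(t)\le D$.

Condition (b) restricts the clock rather than the network, since a fast network admits slow clocks.

*Example 1:* **Unknown graphs.** Let $0=T_0<T_1<\cdots$ be known times such that the union of the graphs in each *window* $(T_l,T_{l+1}]$ is strongly connected. To spread $b$ bits from one agent, the others start with zeros, and everyone broadcasts the bitwise OR of what it has seen. Each window informs a new agent until all are informed. Thus $w$ windows suffice to add integers of $b\lfloor w/(n(n-1))\rfloor$ bits. In particular, for $\sigma=0$, every $B$-connected network admits $\Lambda(t)=bt/(n^2B)$.

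*Example 2:* **Periodic patterns with outages.** Take a periodic sequence of graphs with period $\pi$ and strongly connected union. Suppose that these graphs appear in order at known *active* rounds, with no links in the other rounds. Let $A(t)$ count the active rounds up to $t$, and let $c_m$ be the value of Cap over $m$ full periods. Splitting integers into two blocks of digits gives $c_{m+m'}\ge c_m+c_{m'}$. By Fekete's lemma, the *summation rate*
$$R:=\lim_m \frac{c_m}{m\pi}=\sup_m\frac{c_m}{m\pi}$$
exists. Hence $R'A(t)$ satisfies Assumption 2-(a) for every $R'<R$, and
$$\mathrm{Cap}(0,T)\le R\,(A(T)+\pi). \tag{3}$$

Example 1 gives $R>0$. Also $R\le b$, because an agent's messages must determine its input when the other inputs are fixed. For the complete graph, $R=b$. For any fixed strongly connected graph, $R\ge b/2$: pipeline the addition along an in-tree, low digits first, and then pipeline the result along an out-tree.

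*Assumption 3 (**Objective Function Assumptions**):*

(a) Each $\nabla f_i$ is $L$-Lipschitz.

(b) The weighted sum $f$ is $\mu$-strongly convex.

(c) Each $\nabla f_i$ is differentiable at the single point $x^\star$.

*Remark 1:* Unlike [1], we require neither bounded gradients nor convex local losses. Condition (c) is used only for the sharp constants, and it holds generically. By Rademacher's theorem, the set $Z$ where some $\nabla f_i$ is not differentiable is null. So is its Lipschitz image $\nabla f(Z)$. Therefore (c) holds after adding $\langle v,x\rangle$ to the losses, for almost every $v$.

### C. Main Results and Discussion

For a clock $\Lambda$, define
$$\Phi(T;\Lambda):=2^{-2\Lambda(T)/d}+\sigma^2\sum_{s=1}^\infty\frac{1}{s^2}\,2^{-2(\Lambda(T)-\Lambda(s))_+/d}. \tag{4}$$
The samples of round $s$ reduce the statistical error by about $\sigma^2/s^2$. The exponential factor describes the part of that reduction which has not been communicated by time $T$.

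**Convergence Rates.** The first two theorems bound the error from above and below.

*Theorem 1:* Let Assumptions 1–3 hold. For every $\epsilon\in(0,1)$ there are parameters, depending only on $n,d,L/\mu,D,\epsilon$, for which the algorithm satisfies
$$\mathbb E[e(T)]=\mathcal O\big(\Phi(T;(1-\epsilon)\Lambda)\big). \tag{5}$$
Without Assumption 3-(c), the bound holds with $1-\epsilon$ replaced by a positive constant.

For a nonempty proper subset $\mathcal S\subset[n]$, let $\Lambda_{\mathcal S}(t)$ count the bits broadcast by agents in $\mathcal S$, up to round $t$, that reach an agent outside $\mathcal S$.

*Theorem 2:* Fix any network and any losses satisfying Assumptions 3-(a) and 3-(b).

(a) Consider a deterministic algorithm with exact gradients, run on the losses $f_i(x)+\langle v_i,x\rangle/r_i$. Let $\epsilon_T\to0$ be positive. For all $(v_1,\dots,v_n)$ outside a meager set,
$$e(T)>\epsilon_T\,2^{-2\,\mathrm{Cap}(0,T)/d}\quad\text{for infinitely many }T.$$

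(b) Add $\langle v,x\rangle$, with $v\sim\mathcal N(0,I)$, to the loss of one agent in $\mathcal S$. Give that agent independent $\mathcal N(0,\sigma^2I/d)$ gradient noise, and give the others exact gradients. Every algorithm, randomized or not, satisfies
$$\mathbb E[e(T)]=\Omega\big(\Phi(T;\Lambda_{\mathcal S})\big),$$
where the expectation includes $v$.

*Corollary 1:* In Example 2, let $RA(t)=c\log_2t+\mathcal O(1)$ with $c>0$, and let Assumptions 1 and 3 hold.

(a) If $c>d/2$, then $\mathbb E[e(T)]=\mathcal O(T^{-1})$ is attainable. If $c\le d/2$, then $\mathcal O(T^{-\nu})$ is attainable for every $\nu<2c/d$.

(b) For $\nu>2c/d$, no deterministic algorithm attains $\mathcal O(T^{-\nu})$ on all quadratic instances, even with exact gradients.

(c) Suppose that the active graph is complete and $\sigma>0$. On the instances of Theorem 2-(b), every algorithm has error $\Omega(T^{-2c/d})$ if $c<d/2$, $\Omega(T^{-1}\log T)$ if $c=d/2$, and $\Omega(T^{-1})$ if $c>d/2$.

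*Corollary 2:* In Example 2, let every round be active, let $\sigma=0$, and let Assumption 3 hold. Then
$$e(T)=\mathcal O(2^{-\lambda T})$$
is attainable for every $\lambda<2R/d$. No deterministic algorithm attains this on all quadratic instances for any $\lambda>2R/d$.

*Remark 2:* The rates $T^{-\nu}$, $\nu\in(0,1]$, are obtained in [1] from $T$ quantized vectors per agent. Corollary 1 places the actual threshold at $(\nu d/2)\log_2T$ summed bits. In [1], messages are delivered over a fixed strongly connected graph in every round. In that setting the exponent of Corollary 2 lies between $b/d$ and $2b/d$, regardless of the number of agents, the spectral gap, or the condition number.

**Matching Perfect Information.** Say that the network has *sublinear outages* if it admits windows as in Example 1 with $T_{l+1}/T_l\to1$. Every $B$-connected network has this property.

*Theorem 3:* Let $\sigma>0$, and let Assumptions 1, 3-(a), and 3-(b) hold.

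(a) If the network has sublinear outages, then $\mathbb E[e(T)]=\mathcal O(T^{-1})$ is attainable with $b=1$. The agents need to know the windows but not the graphs, and they use only $\mathcal O(\log T)$ windows up to time $T$.

(b) In addition, let Assumption 3-(c) hold. Suppose that, given the past, the agents' noises are independent, have uniformly bounded fourth moments, and have covariances $\Sigma_i(y)$ continuous at $x^\star$. Then an algorithm with $b=1$, using further windows, attains
$$\lim_{T\to\infty}T\,\mathbb E[e(T)]=\operatorname{tr}\big(H_\star^{-1}\Sigma H_\star^{-1}\big), \tag{6}$$
where $H_\star=\nabla^2f(x^\star)$ and $\Sigma=\sum_ir_i^2\Sigma_i(x^\star)$.

(c) Suppose that the network does not have sublinear outages. For every algorithm, even with real-valued messages, there is a quadratic instance with Gaussian noise on which $\limsup_T T\,\mathbb E[e(T)]$ exceeds the right side of (6).

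*Remark 3:* The right side of (6) is the error constant of centralized averaged stochastic approximation [11]. So whenever perfect messages can match a central processor, single bits can too.

*Remark 4:* These results concern a new algorithm with a designed quantizer, not the recursion of [1]. The constants in the noisy upper bounds are very large, and (6) is asymptotic. For randomized algorithms, our thresholds are exact on complete graphs and within a factor of two on fixed strongly connected graphs. We do not treat objectives that are merely convex.

## III. Proofs and Discussions

We first analyze one epoch with small measurement errors. We then derive a recursion that tolerates arbitrary errors, and finally prove the main results.

Define the *residual*
$$U(y,p)=\sum_i\|\nabla\tilde f_i(y)-p_i\|.$$
Since $\sum_ip_i=0$ and $\mu=1$,
$$\|y-x^\star\|\le\|\nabla f(y)\|\le U(y,p). \tag{7}$$
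Call an epoch *clean* if each of its measurements satisfies
$$\sum_i\|g_i(y)-\nabla\tilde f_i(y)\|\le\zeta\rho,\qquad \zeta:=\min\{\eta\theta^P,1/(128L)\}.$$
Note that $\zeta\rho$ is at most the precision $\delta$ of every Step and Test.

Under Assumption 3-(c), let $H_i^\star$ be the derivative of $\nabla\tilde f_i$ at $x^\star$. Choose $\rho_\star>0$ such that
$$\sum_i\|\nabla\tilde f_i(y)-\nabla\tilde f_i(x^\star)-H_i^\star(y-x^\star)\|\le\eta\|y-x^\star\| \tag{8}$$
whenever $\|y-x^\star\|\le5\rho_\star$. The algorithm does not know $\rho_\star$.

*Lemma 1:* In a clean epoch started from $(x,p,\rho)$, the following hold.

(a) A candidate with residual at most $\rho'/4$ passes Test$(\rho')$. A candidate that passes has residual at most $\rho'$.

(b) If $U(x,p)\le\rho$, the safe candidate passes.

(c) Under Assumption 3-(c), if $U(x,p)\le\rho\le\rho_\star$, the fast candidate passes.

*Proof:* (a) Clipping and rounding only decrease the scalars. A residual at most $\rho'/4$ therefore gives a result at most $3\rho'/8$. Conversely, a clipped scalar would contribute at least $7\rho'/8$. So a passing candidate has no clipped scalar, and its residual is at most $\rho'/2+2\rho'/8$.

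For the other parts, consider a step with $U(y,p)+\delta\le a$, and put $u_i=\nabla\tilde f_i(y)-p_i$. Nothing is clipped, so $\sum_i\|q_i-u_i\|\le2\delta$. By (2),
$$\|q-\nabla f(y)\|\le2\delta, \tag{9}$$
$$U(y^+,p^+)\le\sum_i\|\nabla\tilde f_i(y^+)-\nabla\tilde f_i(y)-H_i(y^+-y)\|+2\delta. \tag{10}$$

(b) Let $U_s$ be the residual after $s$ safe steps, and let $z_s$ be the distance to $x^\star$. An exact gradient step of size $1/L$ contracts this distance by $1-1/L$. As long as $U_s\le5L\rho$, (9) and (10) give
$$z_{s+1}\le(1-1/L)z_s+2\delta/L,\qquad U_{s+1}\le2\|q\|+2\delta\le2Lz_s+6\delta.$$
By (7) and induction, $z_s\le(1-1/L)^s\rho+2\delta\le 2\rho$ and $U_s\le5L\rho$ throughout. The choices of $S$ and $\delta$ give $z_{S-1}\le\rho/(32L)$. Hence $U_S\le\rho/8$, and (a) applies.

(c) Apply (8) at $x$ and at $x+\rho e_l$, and add the two measurement errors. This gives $\sum_i\|(M_i-H_i^\star)e_l\|\le5\eta$. Since $\|M_i\|_F\le\sqrt d(L+2\eta)$, no matrix is clipped. Therefore
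$$\sum_i\|H_i-H_i^\star\|_F\le6d\eta\le1/2.$$
Strong convexity gives $\|H_\star^{-1}\|\le1$. Thus $\|H^{-1}\|\le2$, and the matrices are retained.

Suppose that the residual before fast step $s$ is at most $u=\theta^s\rho$. By (7) and (9), $\|q\|\le2u$. Consequently
$$\|y-x^\star\|\le u,\qquad\|y^+-y\|\le4u,\qquad\|y^+-x^\star\|\le5u.$$
By (8) and (10), the next residual is at most
$$6\eta u+24d\eta u+2\eta u\le\theta u.$$
After $P$ steps it is at most $\theta^P\rho=\gamma\rho/4$, and (a) applies. ■

Noise can make the scale smaller than the residual. We penalize such states through the potential
$$V=\begin{cases}\rho,&U(x,p)\le\rho,\\ \gamma^{-2}U(x,p)^2/\rho,&U(x,p)>\rho.\end{cases}$$
It satisfies $V\ge\max\{\rho,U,U^2/\rho\}$. Let $V_j$ be its value at the start of epoch $j$. To account for the slow epochs at scales above $\rho_\star$, put
$$\psi(u)=u\max\{1,2u/\rho_\star\}^{\log_2(1/\gamma)}.$$

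*Proposition 1:* Let Assumptions 1, 3-(a), and 3-(b) hold. There is $\Gamma$, depending only on $n,d,L,k,P$, such that
$$\mathbb E[V_{j+1}^\alpha]\le2^{-\alpha/2}\,\mathbb E[V_j^\alpha]+\phi_{j+1}^\alpha,\qquad\alpha\in\{2,4\}. \tag{11}$$
If Assumption 3-(c) also holds, then
$$\mathbb E[\psi(V_{j+1})^2]\le(2\gamma)^2\,\mathbb E[\psi(V_j)^2]+\psi(\phi_{j+1})^2. \tag{12}$$

*Proof:* Let $U'$ be the residual after the decision, and let $V'$ be the potential computed with scale $\rho'$. Raising the scale to $\phi_{j+1}$ either decreases the potential or makes it equal to $\phi_{j+1}$. Thus
$$V_{j+1}\le\max\{V',\phi_{j+1}\}. \tag{13}$$

First consider a clean epoch. By Lemma 1-(a), $V'=\rho'$ whenever a candidate is adopted.

- If $U\le\rho$, a candidate is adopted, so $V'\le V_j/2$. If also $\rho\le\rho_\star$, then $V'=\gamma V_j$.
- If $U>\rho$ and a candidate is adopted, then $V'\le\rho/2\le\gamma V_j$.
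- If $U>\rho$ and none is adopted, then $V'$ equals $\rho/\gamma$ or $\gamma^{-1}U^2/\rho$. Both are at most $\gamma V_j$.

So $V'\le V_j/2$ in all cases, and $V'\le\gamma V_j$ unless $V_j>\rho_\star$. We have $\psi(\gamma u)\le\gamma\psi(u)$ for all $u$, and $\psi(u/2)\le\gamma\psi(u)$ for $u>\rho_\star$. Hence $\psi(V')\le\gamma\psi(V_j)$ in every clean epoch.

Now consider an arbitrary epoch. Every step has $\|q_i\|\le a\le6L\rho$, $\|H_i\|\le2L\sqrt d$, and $\|H^{-1}\|\le2$. So there is $C_1=C_1(n,d,L,P)$ such that
$$U'\le U+C_1\rho,\qquad \|y-x\|\le C_1\rho\ \text{ for every queried }y. \tag{14}$$
Since $\gamma\rho\le\rho'\le\rho/\gamma$,
$$V'\le\rho/\gamma+\gamma^{-3}(U+C_1\rho)^2/\rho\le C_2V_j .$$
It follows that $\psi(V')\le C_3\psi(V_j)$, where $C_3=C_2^{1+\log_2(1/\gamma)}$. Neither $C_2$ nor $C_3$ depends on $\Gamma$ or $\rho_\star$.

If $\sigma=0$, every epoch is clean. Otherwise, by Minkowski's inequality, the total error of each measurement has conditional second moment at most $\sigma^2/m_j$. Since $\rho\ge\phi_j$, the conditional probability that the epoch is not clean is at most $\xi:=N/(\Gamma\zeta)^2$. Choose $\Gamma$ so that $\xi C_2^4\le1/8$ and $\xi C_3^2\le\gamma^2$. Splitting according to whether the epoch is clean and using (13) proves both claims. ■

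*Proof of Theorem 1:* By Assumption 2, a measurement advances the clock by at most $D$. A sum of $\ell$-bit integers can be completed while it advances by at most $\ell+2D$. By (1), an epoch therefore advances the clock by at most
$$\Delta=(Pd+d^2)k+C_0P,$$
where $C_0$ depends only on $n,d,L,D$. On the other hand,
$$\log_2\frac1{2\gamma}=P\big(k-\log_2(32d)\big)-3.$$
Take $P=\lceil2d/\epsilon\rceil$. As $k\to\infty$, the ratio $d\log_2(1/(2\gamma))/\Delta$ tends to $P/(P+d)>1-\epsilon$. So we can fix $k$ with
$$(2\gamma)^2\le2^{-\lambda\Delta},\qquad\lambda:=2(1-\epsilon)/d.$$

Let $t_J\le T<t_{J+1}$. By (7), $e(T)\le\psi(V_J)^2$. Since $\phi_j\le\phi_0$, we have $\psi(\phi_j)^2=\mathcal O(\sigma^2/t_j)$ for $j\ge1$. Also $\Lambda(T)-\Lambda(t_j)\le(J+1-j)\Delta$. Iterating (12) gives, for a constant $C$,
$$\mathbb E[e(T)]\le C2^{-\lambda\Lambda(T)}+C\sigma^2\sum_{j=1}^J\frac1{t_j}2^{-\lambda(\Lambda(T)-\Lambda(t_j))}.$$

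If $\sigma>0$, the intervals $I_j=[t_j,3t_j/2)$ are disjoint, and $1/t_j\le5\sum_{s\in I_j}s^{-2}$. For $s\in I_j$ we have $(\Lambda(T)-\Lambda(s))_+\le\Lambda(T)-\Lambda(t_j)$. This proves (5). Without Assumption 3-(c), repeat the argument with (11), $\alpha=2$, and $\lambda=1/\Delta$. ■

For quadratic losses one may take $\rho_\star=\infty$ and $\psi(u)=u$. The constant in (5) is then polynomial in the initial gradients. So (5) also holds after averaging over the Gaussian vector $v$ of Theorem 2-(b).

*Proof of Theorem 2:* Throughout, $f$ denotes the unperturbed objective.

(a) The perturbed optimizer satisfies $\nabla f(x^\star)=-\sum_iv_i$. Let $G_m\subset\mathbb R^{nd}$ be the Borel set of perturbations for which
$$e(T)\le\epsilon_T2^{-2\mathrm{Cap}(0,T)/d}\quad\text{for all }T\ge m.$$
It suffices to show that each $G_m$ is meager. Suppose otherwise. A Borel set differs from an open set by a meager set [19, Ch. 4]. So $G_m$ contains all but a meager part of an open cube, of side $2a$ say.

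Fix $T\ge m$, and put
$$l=\lfloor\mathrm{Cap}(0,T)/d\rfloor+1,\qquad \mathcal L=a2^{-l}\{0,\dots,2^l-1\}^{nd}.$$
Let $v^\circ$ range over the subcube of side $a$ at the lowest corner. For each $z\in\mathcal L$, the set of such $v^\circ$ with $v^\circ+z\notin G_m$ is meager. By Baire's theorem, some $v^\circ$ satisfies $v^\circ+\mathcal L\subset G_m$.

This yields a protocol for adding $dl$-bit integers. Agent $i$ writes its integer as a vector $z_i$ of $d$ digits in base $2^l$. It runs the algorithm with $v_i=v_i^\circ+a2^{-l}z_i$. At time $T$, every agent $j$ has
$$\Big\|\nabla f(x_j(T))+\sum_iv_i\Big\|\le L\|x_j(T)-x^\star\|\le2L\sqrt{\epsilon_T/r_j}\;2^{-l}.$$
For large $T$, this is less than $a2^{-l}/2$. Rounding then recovers $\sum_iz_i$, and hence the sum of the integers. This contradicts $dl>\mathrm{Cap}(0,T)$.

(b) Fix the algorithm's internal randomness, and let $i_0$ be the perturbed agent. Its answer in round $t$ is equivalent to an observation $Y_t=v+\xi_t$, where $\xi_t\sim\mathcal N(0,\tau I)$ and $\tau=\sigma^2/d$. Let $\hat v_t=\mathbb E[v\mid Y_1,\dots,Y_t]$. The increment $\hat v_t-\hat v_{t-1}$ is independent of the earlier observations and has law $\mathcal N(0,\beta_tI)$, where
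$$\beta_1=\frac1{1+\tau},\qquad\beta_t=\frac{\tau}{(\tau+t-1)(\tau+t)}\quad(t\ge2).$$

Let $Z_t$ consist of the bits that have left $\mathcal S$ by time $t$. It is a function of $Y_1,\dots,Y_t$, and it determines all outputs outside $\mathcal S$. With $h$ denoting differential entropy in bits, put
$$W_t=\frac{2^{2h(\hat v_t\mid Z_t)/d}}{2\pi \mathrm e},\qquad W_0=0.$$

The entropy power inequality states that $2^{2h(X+Y)/d}\ge2^{2h(X)/d}+2^{2h(Y)/d}$ for independent $X,Y$ in $\mathbb R^d$ [20, Ch. 17]. Apply it for each value of $Z_{t-1}$, and average using convexity of $u\mapsto\log(2^u+\text{const})$. The bits of round $t$ then lower the conditional entropy by at most their number. Hence
$$W_t\ge2^{-2(\Lambda_{\mathcal S}(t)-\Lambda_{\mathcal S}(t-1))/d}\,(W_{t-1}+\beta_t).$$

Gaussians maximize entropy for a given second moment. So every estimate $\tilde v$ based on $Z_T$ satisfies
$$\begin{aligned}\mathbb E\|\tilde v-v\|^2&=\mathbb E\|\tilde v-\hat v_T\|^2+d\sum_{s>T}\beta_s\ \ge\ dW_T+d\sum_{s>T}\beta_s\\&\ge d\sum_{s\ge1}\beta_s2^{-2(\Lambda_{\mathcal S}(T)-\Lambda_{\mathcal S}(s-1))_+/d}.\end{aligned}$$
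The increments of $\Lambda_{\mathcal S}$ are at most $nb$, so this is $\Omega(\Phi(T;\Lambda_{\mathcal S}))$. Finally, take $j\notin\mathcal S$ and $\tilde v=-\nabla f(x_j(T))/r_{i_0}$. Then $\|\tilde v-v\|\le L\|x_j(T)-x^\star\|/r_{i_0}$, which proves the claim. ■

*Proof of Corollaries 1 and 2:* Suppose that $\Lambda(t)=c'\log_2t+\mathcal O(1)$, and put $\nu'=2c'/d$. Then (4) has order
$$T^{-\nu'}+\sigma^2\Big(T^{-1}+T^{-\nu'}\sum_{s\le T}s^{\nu'-2}\Big).$$
For $\sigma>0$, this has order $T^{-\nu'}$, $T^{-1}\log T$, or $T^{-1}$, according as $\nu'<1$, $\nu'=1$, or $\nu'>1$.

Both upper bounds follow from Theorem 1 with $\Lambda=R'A$, taking $R'$ close to $R$ and $\epsilon$ small. Both deterministic converses follow from (3) and Theorem 2-(a), with $f_i(x)=\|x\|^2/2$ and $\epsilon_T=1/\log(T+1)$. For Corollary 1-(c), apply Theorem 2-(b) to a singleton $\mathcal S$, for which $\Lambda_{\mathcal S}=bA=RA$. ■

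*Proof of Theorem 3:* (a) Run the algorithm with $P=1$, any permitted $k$, and $\Gamma$ from Proposition 1. Compute sums as in Example 1, using only the odd-numbered windows. The sums of epoch $j$ occupy a bounded number of windows, hence $o(t_j)$ rounds. Its measurements take $t_j/2+\mathcal O(1)$ rounds. Thus $t_{j+1}/t_j\to3/2$.

Multiply (11) by $t_{j+1}^{\alpha/2}$. The resulting recursion for $t_j^{\alpha/2}\mathbb E[V_j^\alpha]$ has a bounded additive term and a coefficient tending to $(3/4)^{\alpha/2}<1$. Therefore
$$\mathbb E[V_j^\alpha]=\mathcal O(t_j^{-\alpha/2}),\qquad\alpha\in\{2,4\}. \tag{15}$$
By (7), this proves the rate. There are $\mathcal O(\log T)$ epochs up to time $T$.

(b) Keep the algorithm of (a) running, and use the even-numbered windows to correct its output. In rounds outside measurements, let the agents query the starting point of the current epoch. Denote the common query in round $t$ by $y_t$ and the answers by $G_i(t)$. Let $p_i(t)$ be the value of $p_i$ at the start of that epoch. By (7), (14), and (15),
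$$y_t-x^\star\ \text{ and }\ \nabla\tilde f_i(y_t)-p_i(t)\ \text{ are }\ \mathcal O(t^{-1/2})\text{ in }L^4. \tag{16}$$

Define
$$\bar y_s=\frac1s\sum_{t\le s}y_t,\qquad w_i(s)=\frac1s\sum_{t\le s}\big(r_iG_i(t)-p_i(t)\big),$$
$$\bar\xi_s=\frac1s\sum_{t\le s}\sum_ir_i\big(G_i(t)-\nabla f_i(y_t)\big).$$
By (16) and Burkholder's inequality, $w_i(s)=\mathcal O(s^{-1/2})$ in $L^4$. The covariances $\Sigma_i(y_t)$ are bounded and converge in probability. Orthogonality of martingale differences therefore gives
$$s\,\mathbb E[\bar\xi_s\bar\xi_s^{\mathsf T}]\to\Sigma. \tag{17}$$

The remainder $\nabla f(y_t)-H_\star(y_t-x^\star)$ has norm $\|y_t-x^\star\|$ times a factor that is at most $2L$ and tends to zero in probability. By (16) and Cauchy–Schwarz, it is $o(t^{-1/2})$ in $L^2$. Since $\sum_ip_i(t)=0$,
$$\sum_iw_i(s)=H_\star(\bar y_s-x^\star)+\bar\xi_s+o(s^{-1/2})\quad\text{in }L^2. \tag{18}$$

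Next let $\bar M_i(s)$ be the average of the unquantized matrices $M_i$ over the epochs completed by time $s$. In epoch $j$, the noise-free part of $M_i$ has Frobenius norm at most $L\sqrt d$. By (15), both $\rho$ and $\|x-x^\star\|$ tend to zero in probability. Also $\|x-x^\star\|/\rho\le V_j/\phi_j$ is bounded in probability. By differentiability at $x^\star$, the noise-free part converges to $H_i^\star$ in probability, and hence in $L^2$.

The noisy parts of the $M_i$ are martingale differences across epochs. Their conditional second moments are at most $4d\sigma^2/(m_j\rho^2)\le4d/\Gamma^2$. Thus $\bar M_i(s)\to H_i^\star$ in $L^2$.

A *correction* started at time $s\ge t_1$, with parameter $z\ge1$, computes
$$q=\mathrm{Sum}\big(w(s);\,z/\sqrt s,\,1/(z\sqrt s)\big),\qquad \bar H=\mathrm{Sum}\big(\bar M(s);\,2L\sqrt d,\,1/z\big).$$
It replaces $\bar H$ by $I$ unless $\bar H$ is invertible with $\|\bar H^{-1}\|\le2$. Its result is $\hat x_s=\bar y_s-\bar H^{-1}q$.

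For fixed $z$, a correction takes a bounded number of windows, hence $o(s)$ rounds. So we can let $z=z(s)\to\infty$ slowly enough that it still takes $o(s)$ rounds. Run corrections one after another and output the latest result. The output at time $T$ is then $\hat x_s$ for a deterministic $s$ with $s/T\to1$.

Clipping changes $w_i$ by at most $\|w_i\|^2\sqrt s/z$. Hence $q-\sum_iw_i=o(s^{-1/2})$ in $L^2$. Moreover, $q=\mathcal O(s^{-1/2})$ in $L^4$, and the bounded matrices $\bar H^{-1}$ converge to $H_\star^{-1}$ in probability, hence in $L^4$. By (18),
$$\hat x_s-x^\star=-H_\star^{-1}\bar\xi_s+o(s^{-1/2})\quad\text{in }L^2.$$
Together with (17), this proves (6).

(c) Form windows greedily, ending each as soon as its union graph is strongly connected. Either this process stops, or the ratios of successive endpoints do not tend to one. In both cases there is $\beta>1$ such that the union graph over $(t,\lfloor\beta t\rfloor]$ fails to be strongly connected for infinitely many $t$. Along a subsequence, a fixed nonempty proper set $\mathcal S$ has no incoming link in these intervals.

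Take $f_i(x)=\|x-v_i\|^2/2$, with the $v_i$ and all noises independent and distributed as $\mathcal N(0,\tau I)$, where $\tau=\sigma^2/d$. Then $x^\star=\sum_ir_iv_i$, and the right side of (6) is $\sigma^2\|\mathbf r\|^2$.

At time $T=\lfloor\beta t\rfloor$, any output depends on at most the first $T$ samples of each agent. An output in $\mathcal S$ depends only on the first $t$ samples of each agent outside $\mathcal S$. Given these respective samples, $x^\star$ is Gaussian with covariance $\tau c_{i,T}I/T$, where along the subsequence
$$c_{i,T}\to c_i:=\|\mathbf r\|^2+(\beta-1)\,\mathbf 1_{\{i\in\mathcal S\}}\sum_{j\notin\mathcal S}r_j^2 .$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian probability. So for $Z\sim\mathcal N(0,\tau I)$ and every $K>0$,
$$\mathbb E\min\{T\|x_i(T)-x^\star\|^2,K\}\ge\mathbb E\min\{c_{i,T}\|Z\|^2,K\}.$$
Sum with weights $r_i$, apply the reverse Fatou lemma to the integral over $v=(v_1,\dots,v_n)$, and let $K\to\infty$. This gives
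$$\mathbb E\Big[\limsup_{T\to\infty}T\,\mathbb E[e(T)\mid v]\Big]\ge\sigma^2\sum_ir_ic_i>\sigma^2\|\mathbf r\|^2.$$
Some $v$ therefore gives the required instance. ■
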